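\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\Mean}{E}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\title{On a Short Proof of Two Group Testing Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Malinovsky and Albert conjectured formulae for the optimal group sizes of the modified Dorfman and Sterrett schemes in the binomial model with error-free tests and prevalence $0<p<(3-\sqrt5)/2$. Čižikovienė and Skorniakov confirmed them by locating the minimizers over real group sizes. We give a short proof in which an optimal integer is compared with its two neighbours and the binomial theorem is applied. It yields both propositions of Čižikovienė and Skorniakov in a slightly sharper form. In particular, throughout this range of $p$, it leaves at most two candidates for each scheme.
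\end{abstract}

\section{Introduction}\label{s:intro}

Suppose that each item of a large population is bad with probability $p$, independently of the others, and that all bad items have to be found. A test may be applied to any pool of items, and it is positive exactly when the pool contains a bad one. Dorfman \cite{Dor43} proposed to test pools of $N$ items and to examine the members of each positive pool separately. When $p$ is small, most pools are cleared by a single test.

The saving depends on $N$. If a scheme spends $T(N,p)$ tests on a group of $N$ items, its cost per item is
\[
t(N,p)=\frac{\Mean T(N,p)}{N}.
\]
A positive integer $N_{opt}$ that minimizes this cost is called an \emph{optimal configuration}. For Dorfman's scheme and $p<1-3^{-1/3}$, Samuels \cite{Sam78} showed that it equals $\lfloor p^{-1/2}\rfloor+1$ or $\lfloor p^{-1/2}\rfloor+2$. Malinovsky and Albert \cite{MA19} conjectured similar formulae for two refinements of that scheme when $p<(3-\sqrt5)/2$, and Čižikovienė and Skorniakov \cite{CS21} confirmed them. The purpose of this note is to prove the results of \cite{CS21} by an argument short enough to be given in full.

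Section \ref{s:results} describes the schemes, reviews earlier work and states the results. Section \ref{s:conclusions} contains a few remarks, and the proofs are in Appendix \ref{a:proofs}.

\section{Background and results}\label{s:results}

\subsection{Notation and assumptions}

The superscripts $(D)$ and $(S)$ refer to the modified Dorfman scheme and the Sterrett scheme. Group sizes are positive integers. In case of a tie, a statement about $N_{opt}$ applies to every minimizer. We put
\[
q=1-p,\qquad r=\frac pq,\qquad p_U=\frac{3-\sqrt5}{2},
\]
so that $1+r=1/q$. Unless stated otherwise, $0<p<p_U$. Hence $p<q^2$ and $r<1$. This is the natural range, since for $p\ge p_U$ no scheme improves on individual testing \cite{Ung60}.

\subsection{The schemes}

Both cost formulae below are known; see \cite{SG59,MA19}. We derive them for completeness.

\smallskip\noindent\emph{Scheme D} \cite{SG59}. The whole group is tested. If it is positive, the first $N-1$ items are tested separately. The last item is tested only if one of these is bad, since otherwise it must be bad itself. Thus $\Mean T^{(D)}=1+(N-1)(1-q^N)+(1-q^{N-1})$, and
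\begin{equation}\label{e:tD}
t^{(D)}(N,p)=1-q^N+\frac{1-pq^{N-1}}{N}.
\end{equation}

\smallskip\noindent\emph{Scheme S} \cite{Ste57}. One proceeds as in scheme D until a bad item is found, and then starts afresh with the remaining items as the group. Let $j<N$. Item $j$ is tested separately exactly when one of the items $j,\dots,N$ is bad. The pool $\{j+1,\dots,N\}$ is tested exactly when item $j$ is bad. Thus $\Mean T^{(S)}=1+\sum_{k=2}^N(1-q^k)+(N-1)p$, and
\begin{equation}\label{e:tS}
t^{(S)}(N,p)=1+p+\frac1N\Bigl(2q-\sum_{k=0}^Nq^k\Bigr).
\end{equation}

\subsection{Previous work and the results}

Pfeifer and Enis \cite{PE78}, for scheme D, and Malinovsky and Albert \cite{MA19}, for scheme S, identified the minimizer of $t$ over real $N\ge1$ as a particular zero of $\partial t/\partial N$. On numerical evidence, it was conjectured in \cite{MA19} that \eqref{e:S} and \eqref{e:D} below hold.

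The proof in \cite{CS21} starts from these two descriptions and encloses the real minimizers between explicit functions of $p$. This leads to questions about the sign, monotonicity and convexity of several transcendental functions, and a number of the verifications are omitted there because of their length. The results also appear in the dissertation \cite{Ciz25}. Our comparison refers to the text of \cite{CS21}, and we know of no different proof.

We work instead with the differences $t(N+1,p)-t(N,p)$. This idea is classical. Samuels \cite{Sam78} used it for the original Dorfman scheme (see also \cite[Appendix A]{MA15}), and in \cite[Section 2.2]{MA19} comparison of neighbouring sizes serves to compute the optima of D and S. What we add is that, in the variable $r$, the binomial theorem turns these comparisons directly into the conjectured formulae.

\begin{prop}\label{p:S}
Let $0<p<p_U$.
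\begin{enumerate}
\item[(i)] Every optimal configuration $M=N^{(S)}_{opt}$ satisfies
\begin{equation}\label{e:bracket}
(M-1)(M-2)+4<\frac2p<M(M+1)+4.
\end{equation}
\item[(ii)] We have
\begin{equation}\label{e:S}
N^{(S)}_{opt}\in\Bigl\{\lfloor\sqrt{2/p}\rfloor,\ \lfloor\sqrt{2/p}\rfloor+1,\ \lfloor\sqrt{2/p}\rfloor+2\Bigr\},
\end{equation}
and the third value does not occur if $p\ge1/12$.
\item[(iii)] The function
\[
g_0(p)=\frac1q\left(\frac{1-2pq}{q\bigl(1-\sqrt{2/p}\,\ln q\bigr)}\right)^{\sqrt{p/2}}
\]
equals $1$ at exactly one point $p_*$ of $(0,p_U)$, and $0.1711<p_*<0.17115$. In particular, the third value in \eqref{e:S} does not occur for $p\in(p_*,p_U)$.
\end{enumerate}
\end{prop}

\begin{prop}\label{p:D}
For $0<p<p_U$,
\begin{equation}\label{e:D}
N^{(D)}_{opt}\in\bigl\{\lfloor p^{-1/2}\rfloor,\ \lceil p^{-1/2}\rceil\bigr\}.
\end{equation}
\end{prop}

Parts (ii) and (iii) of Proposition \ref{p:S} contain \cite[Proposition 2.1]{CS21}, where $g_0$ and $p_*$ were introduced. Proposition \ref{p:D} contains \cite[Proposition 2.2]{CS21}, which has $\lfloor p^{-1/2}\rfloor+1$ in place of the ceiling. The two versions differ when $p^{-1/2}$ is an integer, and \eqref{e:D} is the one conjectured in \cite{MA19}.

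\section{Concluding remarks}\label{s:conclusions}

The proofs of Proposition \ref{p:S}(i), (ii) and of Proposition \ref{p:D} use no derivatives, no numerical approximations and no earlier results on the shape of $N\mapsto t(N,p)$. Calculus and two numerical values enter only in part (iii). We include that part to recover the whole statement of \cite{CS21}. Since $1/12<p_*$, it adds nothing to what part (ii) says about the optimum.

Inequalities \eqref{e:bracket} leave at most two consecutive candidates for scheme S, because the lower bound for $M+2$ equals the upper bound for $M$. Nevertheless, the third value cannot be deleted from \eqref{e:S}. At $p=0.0247$ we have $\lfloor\sqrt{2/p}\rfloor=8$, while the increasing sequence \eqref{e:DS1} below is still negative at $N=9$, where it is about $-4.6\cdot10^{-4}$. The optimum is therefore $10$.

\appendix
\section{Proofs}\label{a:proofs}

Write $t(N)=t(N,p)$ and, for either scheme, put
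\[
\Delta_N=N(N+1)\bigl(t(N+1)-t(N)\bigr),\qquad N\ge1.
\]
By \eqref{e:tD} and \eqref{e:tS}, both schemes have $t(1)=1$ and $t(2)=1-(q^2-p)/2<1$. As $N\to\infty$, the cost tends to $1$ for D and to $1+p$ for S. So the minimum is attained, and every minimizer $M$ satisfies
\begin{equation}\label{e:opt}
M\ge2,\qquad t(M)<1,\qquad \Delta_{M-1}\le0\le\Delta_M.
\end{equation}
These are the only properties of $M$ that we use. In both proofs, $n=M-1\ge1$.

\medskip\noindent\emph{Proof of Proposition \ref{p:S}.}

\smallskip\emph{Step 1: comparing neighbours.} By \eqref{e:tS},
\[
\Delta_N=\sum_{k=0}^Nq^k-Nq^{N+1}-2q.
\]
The right side equals $2p-1$ at $N=0$ and grows by $Npq^N$ on passing from $N-1$ to $N$. Hence
\begin{equation}\label{e:DS1}
\Delta_N=p\Bigl(2+\sum_{k=1}^Nkq^k\Bigr)-1.
\end{equation}
Thus $\Delta_M\ge0$ gives $1/p<2+M(M+1)/2$, which is the right inequality in \eqref{e:bracket}.

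Summing the geometric progression instead, and using $1-2pq=p^2+q^2$, we get
\[
p\Delta_n=p^2+q^2-q^{n+1}(1+np).
\]
Divide by $q^{n+2}$ and note that $(1+np)/q=1+(n+1)r$. Then $\Delta_n\le0$ and the binomial theorem give
\[
1+(n+1)r\ \ge\ (1+r^2)(1+r)^n\ >\ 1+nr+\binom n2r^2+r^2.
\]
Therefore $1/r>\binom n2+1$. Since $1/p=1+1/r$, this is the left inequality in \eqref{e:bracket}. Part (i) is proved.

\smallskip\emph{Step 2: rounding.} Put $x=\sqrt{2/p}$. The left inequality in \eqref{e:bracket} gives $(M-2)^2<x^2$, so $M\le\lfloor x\rfloor+2$. If $p\ge1/12$, it also gives $(M-1)(M-2)<20$, that is, $M\le5$. In that case
\[
(M-1)^2\le(M-1)(M-2)+4<x^2,
\]
so $M\le\lfloor x\rfloor+1$.

It remains to show that $x<M+1$, which means $M\ge\lfloor x\rfloor$. If $M\ge3$, then $x^2<M(M+1)+4\le(M+1)^2$. If $M=2$, then $0\le\Delta_2=p-q^2(1-2p)$. This forces $p>1/4$, since otherwise $q^2(1-2p)\ge9/32>p$. Hence $x<\sqrt8<3$. Part (ii) is proved.

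\smallskip\emph{Step 3: the point $p_*$.} In this step $p$ ranges over $(0,1/2)$, and primes denote derivatives in $p$. Put $L=-\ln q$ and $u=L\sqrt{2/p}$. Then
\[
\ln g_0(p)=\sqrt{\frac p2}\,\Bigl(u-\ln(1+u)+\ln\frac{1-2pq}{q}\Bigr).
\]
Substitution gives $\ln g_0(0.1711)\approx-2.5\cdot10^{-6}$ and $\ln g_0(0.17115)\approx1.1\cdot10^{-6}$. So $g_0=1$ somewhere between these two points.

For uniqueness, write the equation $g_0(p)=1$ as
\[
1-(1+u)e^{-u}=\frac{p(1-2p)}{q}.
\]
The left side is $u^2\int_0^1we^{-wu}\,dw$, and $u^2=2L^2/p$. The equation is therefore $R(p)=1$, where
\[
R(p)=\int_0^1 2w\,e^{\varphi_w(p)}\,dw,\qquad
\varphi_w(p)=2\ln\frac Lp+\ln\frac q{1-2p}-wu.
\]
We claim that $\varphi_w$ is strictly convex for each $w\in[0,1]$. Its first term is convex, because $L/p=\int_0^1(1-sp)^{-1}ds$ is an integral of log-convex functions and hence log-convex by H\"older's inequality. Its second term has second derivative
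\[
\frac4{(1-2p)^2}-\frac1{q^2}>\frac3{q^2}.
\]
Finally, $L=\ln(1+r)\le p/q$ gives
\[
u''=\sqrt{\frac2p}\,\Bigl(\frac1{q^2}-\frac1{pq}+\frac{3L}{4p^2}\Bigr)
\le\frac1{q^2}\sqrt{\frac2p}\,\Bigl(1-\frac q{4p}\Bigr)<\frac3{q^2}.
\]
For the last inequality, note that $1-q/(4p)\le0$ if $p\le1/5$, while for $1/5<p<1/2$ we have $1-q/(4p)<3/4$ and $\sqrt{2/p}<4$. The claim follows.

Consequently $R$ is strictly convex on $(0,1/2)$. As $p\to0$, we have $\varphi_w(p)\to0$ uniformly in $w$, so $R$ extends continuously to $0$ with $R(0)=1$. A strictly convex function takes each value at most twice. Hence $R(p)=1$ has at most one solution in $(0,1/2)$. The last assertion of (iii) follows from (ii), since $p_*>1/12$. \qed

\medskip\noindent\emph{Proof of Proposition \ref{p:D}.} Statement \eqref{e:D} is equivalent to $M-1<p^{-1/2}<M+1$. By \eqref{e:tD},
\[
\Delta_N=N^2pq^N+(N+1)pq^{N-1}-1.
\]

\emph{Step 1: the lower bound for $M$.} From $\Delta_M\ge0$ we get
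\[
1\le p(M^2+M+1)<p(M+1)^2.
\]

\emph{Step 2: the upper bound for $M$.} The conditions $\Delta_n\le0$ and $t(n+1)<1$ from \eqref{e:opt} are, respectively, the two inequalities
\begin{equation}\label{e:squeeze}
n^2p+(n+1)r\ \le\ (1+r)^n\ <\ 1+nq.
\end{equation}
The leftmost expression equals $nr(1+nq)+r$, so $nr<1$. For $2\le k\le n$, it follows that
\[
\binom nkr^k\le\frac{n(n-1)r^2(nr)^{k-2}}{k!}\le\frac{n(n-1)r^2}{k!}.
\]
It also follows that $np<1$, that is, $n-1<nq$. Since $\sum_{k\ge2}1/k!<1$ and $qr=p$, the binomial theorem gives
\[
(1+r)^n\le1+nr+n(n-1)r^2<1+nr+n^2pr.
\]
Together with the left inequality in \eqref{e:squeeze}, this yields $n^2p+r<1+n^2pr$, or
\[
(1-r)(n^2p-1)<0.
\]
As $r<1$, we conclude that $M-1=n<p^{-1/2}$. \qed

\begin{thebibliography}{Sam78}

\bibitem[Čiž25]{Ciz25} U. Čižikovienė. \emph{Investigations of Binomial Group Testing Models}. Doctoral dissertation, Vilnius University, 2025. doi:10.15388/vu.thesis.723.

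\bibitem[ČS21]{CS21} U. Čižikovienė and V. Skorniakov. On a couple of unresolved group testing conjectures. arXiv:2101.04729, 2021.

\bibitem[Dor43]{Dor43} R. Dorfman. The detection of defective members of large populations. \emph{The Annals of Mathematical Statistics}, 14(4):436--440, 1943.

\bibitem[MA15]{MA15} Y. Malinovsky and P. S. Albert. A note on the minimax solution for the two-stage group testing problem. \emph{The American Statistician}, 69:45--52, 2015. arXiv:1410.0979.

\bibitem[MA19]{MA19} Y. Malinovsky and P. S. Albert. Revisiting nested group testing procedures: new results, comparisons, and robustness. \emph{The American Statistician}, 73(2):117--125, 2019. arXiv:1608.06330.

\bibitem[PE78]{PE78} C. G. Pfeifer and P. Enis. Dorfman-type group testing for a modified binomial model. \emph{Journal of the American Statistical Association}, 73(363):588--592, 1978.

\bibitem[Sam78]{Sam78} S. M. Samuels. The exact solution to the two-stage group-testing problem. \emph{Technometrics}, 20(4):497--500, 1978.

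\bibitem[SG59]{SG59} M. Sobel and P. A. Groll. Group testing to eliminate efficiently all defectives in a binomial sample. \emph{Bell System Technical Journal}, 38:1179--1252, 1959.

\bibitem[Ste57]{Ste57} A. Sterrett. On the detection of defective members of large populations. \emph{The Annals of Mathematical Statistics}, 28(4):1033--1036, 1957.

\bibitem[Ung60]{Ung60} P. Ungar. The cutoff point for group testing. \emph{Communications on Pure and Applied Mathematics}, 13:49--54, 1960.

\end{thebibliography}

\end{document}
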